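\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Parallel MCMC and the Number of Proposals:\\
Monotone Spectral Gaps, Non-Monotone Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

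\begin{document}
\maketitle

\begin{abstract}
Glatt-Holtz, Holbrook, Krometis and Mondaini conjectured that parallel Markov
chain Monte Carlo (pMCMC) algorithms mix better as the number $p$ of proposals
grows. For their conditionally independent samplers with proposal-free
acceptance probabilities, we show that this is true of the spectral gap and
false of the total variation mixing time. Our main result applies to the
multiproposal preconditioned Crank--Nicolson algorithm (mpCN) and to its
Gaussian random walk counterpart. For every $m$ there is $c>0$ such that, for
large $T$, \emph{any} $m+1$ integers in $[T,T^{1+c}]$ are exactly the mixing
times, on a single target, of the Metropolis algorithm and of the samplers with
$1,\dots,m$ proposals, each run at its own optimal step size. Thus two
proposals can be polynomially slower than one. They can also be polynomially
faster, so the known linear limit on the gain in spectral gap does not extend
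to mixing times. The targets have bounded support, discontinuous densities and
dimension at most $\log T$. We also determine how large the failure can be. At
a fixed step size, the burn-in time from the prior restricted to the support
exceeds the mixing time with fewer proposals by at most a factor $O(1+V)$,
where $V$ is the oscillation of the log-likelihood on the support. This is
sharp up to a power of $\log V$.
\end{abstract}

{\noindent\small\textbf{Keywords:} \emph{Parallel (multiproposal) MCMC,
preconditioned Crank--Nicolson (pCN), mixing time, burn-in, spectral gap,
optimal tuning.}}

\setcounter{tocdepth}{1}
{\footnotesize\tableofcontents}

\section{Introduction}\label{sec:intro}

There are two simple ways to spend parallel hardware on a sampling problem. One
may run many independent chains, or one may run a single chain that examines a
cloud of $p$ proposals at each step. Independent chains reduce variance, but
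each of them has to go through the whole burn-in phase. The case for the second
approach, parallel MCMC (pMCMC), therefore rests in good part on its ability to
reach equilibrium sooner.

Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHKM} give a general theory
of such algorithms and derive from it the multiproposal pCN sampler (mpCN). In
their closing section they ask how much is gained over single proposal methods,
and they raise the conjecture that mixing improves monotonically with $p$. In
the other direction, Pozza and Zanella \cite{PZ} prove that $p$ proposals
improve the spectral gap by at most a factor $p$. Together these suggest that a
second proposal never hurts, and helps by at most a factor of two.

We show that this picture is correct in $L^2$, and that both halves of it fail
for the time needed to reach equilibrium in total variation. We summarize the
results in Section~\ref{sec:cont} and discuss earlier work in
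Section~\ref{sec:lit}.

\subsection{Contribution overview}\label{sec:cont}

Section~\ref{sec:frame} treats the conditionally independent samplers of
\cite{GHKM} on a general state space, under the balance condition that removes
the proposal kernels from the acceptance probabilities. Theorem~\ref{thm:L2}
shows that the Dirichlet form increases with $p$. Consequently, from an initial
law with density at most $M$ relative to the target, the burn-in time is at
most $O(\log 4M)$ times the worst-case mixing time with fewer proposals.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. Let
$\tau_p^*$ be the worst-case mixing time of mpCN with $p$ proposals, minimized
over the step size, and let $\tau_0^*$ be the same quantity for standard pCN.
For fixed $m$ and large $T$, we show that $(\tau_0^*,\dots,\tau_m^*)$ takes
every integer value in $[T,T^{1+c}]^{m+1}$ as the target varies. The same holds
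for Gaussian random walk proposals. Within this range there is therefore no
relation at all between the mixing times that is valid for every target. The
same construction shows that the factor $\log M$ above is optimal up to a power
of $\log\log M$ (Theorem~\ref{thm:sharp}).

The construction rests on a simple effect. While the chain descends a slope of
size $b$ per step length, it responds to weak transverse forces as though its
inverse temperature were
\[
 \gamma_p(b)=1-\frac{b^2}{p+1}+O(b^3)
\]
instead of $1$. In high dimensions, different temperatures correspond to
disjoint spherical shells. A convex potential can thus sort the samplers by
their number of proposals, sending each one downhill in its own \emph{lane}. We
line each lane with local modes whose depth sets the mixing time of one sampler
and hardly affects the others. A final bottleneck, which can be passed quickly
only with nearly the right step size, prevents the samplers from escaping by
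retuning.

\subsection{Literature review}\label{sec:lit}

Conditionally independent Gaussian clouds are due to Tjelmeland \cite{Tj}.
Their general formulation and the extension of pCN \cite{CRSW} to mpCN are from
\cite{GHKM}, and the limit $p\to\infty$ is studied in \cite{Mad}. The bound of
\cite{PZ} holds for every reversible multiproposal scheme. It comes from a
Peskun ordering, and so concerns quantities such as spectral gaps and
asymptotic variances. Carigi, Glatt-Holtz, Mondaini and Senn \cite{CGMS} prove
Wasserstein and $L^2$ convergence rates for mpCN that are uniform in $p$, for
bounded Lipschitz potentials. Their experiments show shorter burn-in than for
pCN, and they contrast this with the stationary analysis of \cite{PZ}.
Theorem~\ref{thm:main} shows that burn-in can indeed escape the linear bound,
and that it can equally well deteriorate.

When the proposals do not depend on the current state, the algorithm is
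iterated sampling importance resampling. Monotonicity of its asymptotic
variance in $p$ is, as we recall it, among the results of Laitinen and Vihola
\cite{LV}. Theorem~\ref{thm:L2}(i) is a close relative, which we include with a
short proof. That proof uses the leave-one-out argument for expected empirical
minima from stochastic programming \cite{MMW}.

The closest precedents for our construction concern random walks on graphs.
Ding and Peres \cite{DP} show that bounded changes of edge conductances can
change the mixing time by an unbounded factor. Hermon and Peres \cite{HP}
obtain the optimal factor, the logarithm of the number of vertices. We borrow
from them the idea of slowing down a region of negligible mass through which
only one of the chains tends to pass. In those works the graph and the
perturbation are both chosen freely. Here only the target can be chosen: the
proposals are Gaussian, the perturbation is dictated by the algorithm, and each
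of the $m+1$ chains may retune.

\section{Comparison results on general state spaces}\label{sec:frame}

We first recall the algorithms and then state what holds for every target.
Standard tools are collected in Appendix~\ref{app:tools}, and all proofs are in
Appendix~\ref{app:proofs}.

\subsection{Conditionally independent proposals}

Let $\mu_0$ be a $\sigma$-finite measure on a measurable space. The target is a
probability measure $\mu=w\mu_0$ with $w\propto e^{-\Phi}$, where $\Phi$ takes
values in $(-\infty,\infty]$. All chains live on $\Omega=\{w>0\}$, and we write
$\osc\Phi=\sup_\Omega\Phi-\inf_\Omega\Phi$. Let $Q,\overline Q$ be Markov
kernels that satisfy the balance condition of \cite[Section 2.3]{GHKM},
\begin{equation}\label{eq:balance}
 Q(\bz,d\bq)\mu_0(d\bz)=\overline Q(\bq,d\bz)\mu_0(d\bq).
\end{equation}
For $p\ge1$, Algorithm~\ref{alg} defines a kernel $P_p$. We reserve the label
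$p=0$ for the Metropolis kernel $P_0$. It draws \emph{one} proposal in the same
way and uses $\alpha_1=\min\{1,w(\bq_1)/w(\bq_0)\}$ and $\alpha_0=1-\alpha_1$.
All these kernels are $\mu$-reversible, also when $w$ vanishes somewhere. For
$p=0$ this is classical, and for $p\ge1$ see \eqref{eq:joint}.

\begin{algorithm}[h]
\caption{(One step of $P_p$ from $\bq_0\in\Omega$)}\label{alg}
\begin{algorithmic}[1]
\State Draw $\bz\sim\overline Q(\bq_0,\cdot)$.
\State Draw $\bq_1,\dots,\bq_p$ independently from $Q(\bz,\cdot)$.
\State Draw $J\in\{0,\dots,p\}$ with probabilities
 $\alpha_j=w(\bq_j)/\sum_{k=0}^p w(\bq_k)$, and move to $\bq_J$.
\end{algorithmic}
\end{algorithm}

Write $\cE_p(f)=\langle f,(I-P_p)f\rangle_\mu$ and
$\gap_p=\inf_f\cE_p(f)/\mathrm{Var}_\mu(f)$. With $\|\cdot\|$ the total
variation distance, normalized to be at most $1$, set
\[
 d_p(t)=\sup_{\bq\in\Omega}\|P_p^t(\bq,\cdot)-\mu\|,\qquad
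 \tau_p=\min\{t\ge1:d_p(t)\le\tfrac14\},\qquad
 \tau_p(\nu)=\min\{t\ge1:\|\nu P_p^t-\mu\|\le\tfrac14\}.
\]

\subsection{Monotonicity in $L^2$}

\begin{Theorem}\label{thm:L2}
Fix $\mu,Q,\overline Q$ satisfying \eqref{eq:balance}, and let $p,p'\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every $f\in L^2(\mu)$ we have
$\cE_p(f)\le\cE_{p+1}(f)\le\frac{p+1}{p}\cE_p(f)$. In particular $\gap_p$ is
nondecreasing in $p$, and $\gap_p/p$ is nonincreasing.
\item If $\nu$ is a probability measure with $\nu\le M\mu$, then
\begin{equation}\label{eq:upper}
 \tau_{p'}(\nu)\le\bigl\lceil\max\{1,p/p'\}\,\tau_p\log(4M)\bigr\rceil .
\end{equation}
When $\mu_0(\Omega)<\infty$ and $\nu=\mu_0(\cdot\,|\,\Omega)$, one may take
$\log M=\osc\Phi$.
\end{enumerate}
\end{Theorem}

\section{Targets with prescribed mixing times}\label{sec:main}

\subsection{Main results}

We consider two families of samplers on $\RR^N$, both used in the case studies
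of \cite{GHKM}. In each of them $Q=\overline Q$.
\begin{itemize}[leftmargin=4em]
\item[(RW)] $\mu_0$ is Lebesgue measure and
$Q(\bq,\cdot)=\cN(\bq,\sigma^2I_N)$, with $\sigma>0$.
\item[(pCN)] $\mu_0=\cN(0,I_N)$ and
$Q(\bq,\cdot)=\cN(\rho\bq,(1-\rho^2)I_N)$, with $\rho\in[0,1)$.
\end{itemize}
In the second family $P_p$ is mpCN for $p\ge1$, and $P_0$ is standard pCN with
parameter $\rho^2$. In either family, let $\tau_p^*$ be the minimum of $\tau_p$
over the tuning parameter $\sigma$ or $\rho$.

\begin{Theorem}\label{thm:main}
For every integer $m\ge1$ there are $c_*>0$ and $T_0$ with the following
property. Let $T\ge T_0$ and $1\le R\le T^{c_*}$, and let $t_0,\dots,t_m$ be
any integers in $[T,RT]$. For each of the families \textup{(RW)} and
\textup{(pCN)} there is a potential $\Phi$ on $\RR^N$, with $N\le\log T$,
$\Omega$ bounded and $\osc\Phi\le R(\log T)^{10}$, such that
\[
 \tau_p^*=t_p\qquad\text{for all }p=0,1,\dots,m .
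\]
\end{Theorem}

For example, take an integer $T$, $t_0=t_1=T$ and
$t_2=\lfloor T^{1+c_*}\rfloor$. Then mpCN with two proposals is polynomially
slower than both single proposal algorithms, however it is tuned. Exchanging
the two values makes it polynomially faster than both, however they are tuned.

The next result shows that the factor $\osc\Phi$ in Theorem~\ref{thm:L2}(ii) is
optimal up to a power of its logarithm, for every pair of proposal counts.

\begin{Theorem}\label{thm:sharp}
Fix distinct $p,p'\ge1$ and one of the two families. There is $C$ such that,
for all large $R$, there are a target with bounded $\Omega$ and a value of the
tuning parameter for which
\[
 \osc\Phi\le CR(\log R)^{10}\qquad\text{and}\qquad
 \tau_{p'}\bigl(\mu_0(\cdot\,|\,\Omega)\bigr)\ge R\,\tau_p .
\]
\end{Theorem}

The rest of this section describes the construction for (RW). The family (pCN)
is obtained from it by approximation in Appendix~\ref{pf:main}.

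\subsection{The effective temperature of a descending chain}\label{sec:temp}

In the family (RW) the displacements can be written as
\[
 \Delta_j:=\bq_j-\bq_0=\sigma(\xi_j-\xi_0),\qquad
 \xi_0,\xi_1,\dots\ \text{independent }\cN(0,I_N).
\]
The transition rule makes sense even when $e^{-\Phi}$ is not integrable.

\begin{Proposition}\label{prop:linear}
For each $p\ge0$ there are positive continuous functions $a_p,\kappa_p$ on
$(0,\infty)$, not depending on $N$, such that for $\Phi(\bq)=g\cdot\bq$ with
$g\neq0$,
\[
 \Prb(J\ne0)=a_p(\sigma|g|),\qquad
 \Exp\Delta_J=-\sigma^2\kappa_p(\sigma|g|)\,g .
\]
As $b\to0$, the ratio $\gamma_p=\kappa_p/a_p$ satisfies
\[
 \gamma_0(b)=1-\frac b{\sqrt\pi}+O(b^2),\qquad
 \gamma_p(b)=1-\frac{b^2}{p+1}+O(b^3)\quad(p\ge1).
\]
\end{Proposition}

Fix $m$. By Proposition~\ref{prop:linear} we can choose $\beta\in(0,\frac12)$
so that the numbers $u_k=1/\gamma_k(\beta)$, $0\le k\le m$, are distinct and lie
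in $(1,2)$. Choose $\varepsilon\in(0,\frac1{20})$ so that they are at least
$10\varepsilon$ apart. Then choose $\eta\in(0,\frac12)$ so that
\begin{equation}\label{eq:eta}
 |1/\gamma_k(\beta\sigma)-u_k|\le\varepsilon/2\qquad
 \text{for all }k\le m\text{ and }\sigma\in\cI:=[1-\eta,1+\eta].
\end{equation}
From now on $0\le p\le m$, and
\[
 N=n+1,\qquad \bq=(x,y)\in\RR\times\RR^n,\qquad r=|y|,\qquad \ell=n^2 .
\]
The letters $c,C$ denote positive constants that depend only on $m$ and may
change from line to line. We always take $n$ large in terms of $m$. Asymptotic
statements refer to $n\to\infty$ and are uniform in all other parameters,
including starting points.

For $L\le\infty$, the \emph{tube chain} $(x^{(t)},y^{(t)})$ is the chain $P_p$
for the potential that equals $\beta x+r/n$ on
$\{x\le L,\ \ell/2\le r\le3\ell\}$ and $+\infty$ elsewhere. It descends at a
linear rate, at a radius that reveals $p$.

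\begin{Proposition}\label{prop:tube}
There are $c_1,c_2\in(0,1)$, depending only on $m$, such that the following
holds for $\sigma\in\cI$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-e^{-c_2n}$, we have
$x^{(t)}\le x^{(0)}+n-c_1t$ for all $t$.
\item If $L=\infty$ and $t\ge n^4$, then
$\Prb(|r^{(t)}-u_p\ell|>\frac32\varepsilon\ell)\le e^{-c_2n}$.
\item If $L=\infty$ and $|r^{(0)}-u_p\ell|\le3\varepsilon\ell$, then
$\Prb(|r^{(t)}-u_p\ell|>4\varepsilon\ell)\le e^{-c_2n}$ for every $t\ge0$.
\end{enumerate}
\end{Proposition}

\subsection{Construction of the target}\label{sec:target}

\noindent\textbf{Constants.}
The density of a single proposal at distance $\sqrt{2Ns}$ from the current
state is
\begin{equation}\label{eq:density}
 (4\pi e)^{-N/2}e^{-N\psi(\sigma,s)/2},\qquad
 \psi(\sigma,s)=\log\sigma^2+s/\sigma^2-1 .
\end{equation}
The function $\psi(\cdot,1)$ vanishes at $1$, decreases strictly on $(0,1)$ and
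increases strictly on $(1,\infty)$. Also
$\psi(\sigma,s)=\log s+\psi(\sigma/\sqrt s,1)$. We can therefore choose
$\zeta\in(0,1)$ and $\delta\in(0,\frac14)$ so that
\begin{equation}\label{eq:zeta}
 |\sqrt s-1|\le\sqrt2\,\delta\quad\Longrightarrow\quad
 \psi(1,s)\le\zeta\ \text{ and }\ \psi(\sigma,s)\ge3\zeta
 \text{ for all }\sigma\notin\cI .
\end{equation}
Fix $A\ge5$ with $e^{-A/2}\le(\delta/2)(4\pi e^2)^{-1/2}$, and put
$c_0=\min\{\zeta/2,c_2/4\}$ and $c_*=c_0/(2A)$. Given $T,R,t_0,\dots,t_m$ as in
Theorem~\ref{thm:main}, set
\[
 n=\lfloor A^{-1}\log T\rfloor,\qquad L=\lceil R\rceil n^{10},\qquad
 h=\delta\sqrt N,\qquad k_*=\lceil4\ell/h\rceil .
\]
These choices give
\begin{equation}\label{eq:sizes}
 e^{An}\le T\le RT\le e^{Cn},\qquad R\le e^{c_0n},\qquad
 L^3e^{-c_2n}\to0,\qquad L^2=o(T).
\end{equation}

\noindent\textbf{The basin.}
Let $B=\{|\bq|\le k_*h,\ r\le3\ell\}$. Let $S_0$ be a ball whose center has norm
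$\sqrt{2N}$ and whose volume is
\[
 \vol(S_0)=\frac n{Tf_*},\qquad f_*=(4\pi e)^{-N/2}e^{-\zeta N/2}.
\]
This volume is at most $ne^{-An+AN/2}(\delta/2)^N\le(2\delta)^N$. A ball of
radius $h$ contains a cube of side $2\delta$, so $S_0$ has radius at most $h$.
Put $S_1=\{|\bq|\le h\}$, which is disjoint from $S_0$, and
\[
 S_k=\{\bq\in B\setminus S_0:(k-1)h<|\bq|\le kh\},\qquad 2\le k\le k_* .
\]
The \emph{levels} $S_0,\dots,S_{k_*}$ partition $B$.

\smallskip\noindent\textbf{The channel and the traps.}
Let $\cC=\{0\le x\le L,\ \ell/2\le r\le3\ell\}\setminus B$ and
$\Omega=B\cup\cC$. Note that $x>2\ell$ on $\cC$. The \emph{sheets} are the
intervals $[3ni-n^{-5},3ni]$ with $i$ an integer and $L/4\le3ni\le L/2$. For
$0\le k\le m$, a \emph{trap of lane $k$} is a set
\[
 \{(x,y):\ x\text{ lies in a given sheet},\ |r-u_k\ell|\le2\varepsilon\ell\}.
\]
Each trap is at distance more than $2n$ from the other traps, from $B$ and from
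the complement of $\Omega$. Let $D_k$ be the union of the traps of lane $k$.

\smallskip\noindent\textbf{The potential.}
The depths $K=(K_0,\dots,K_m)$ of the traps range over the box
\begin{equation}\label{eq:box}
 K_k^-:=\frac{t_k}{nL}\ \le\ K_k\ \le\ K_k^+:=\frac{n^9t_k}{L},
\end{equation}
on which $e^{3n}\le K_k\le e^{Cn}$. We define
\begin{equation}\label{eq:Phi}
 \Phi=\begin{cases}
 \beta x+r/n-\sum_{k=0}^m\mathbf 1_{D_k}\log K_k&\text{on }\cC,\\
 -(k_*+1-k)\,n^2&\text{on }S_k,\quad 0\le k\le k_*,\\
 +\infty&\text{off }\Omega .
 \end{cases}
\end{equation}
Then $\Phi\ge0$ on $\cC$, and $\osc\Phi\le L\le R(\log T)^{10}$. Since
$\vol(\Omega)\le e^{Cn\log n}$ and $\vol(S_0)\ge e^{-Cn}$, we also have
\begin{equation}\label{eq:mass}
 \mu(S_0)\ge1-e^{-n^2/2}.
\end{equation}

\subsection{Behavior of the samplers on this target}

We now display the step size by writing $P_{p,\sigma}$ and $d_{p,\sigma}$.
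Everything in this subsection is uniform over the box \eqref{eq:box}. The role
of the basin is to force the tuning.

\begin{Proposition}\label{prop:basin}
\textup{(i)} $\sup_{\bq\in B}\|P_{p,1}^{\lfloor T/2\rfloor}(\bq,\cdot)-\mu\|\to0$.
\quad\textup{(ii)} $\inf_{\sigma\notin\cI}d_{p,\sigma}(\lfloor RT\rfloor)\to1$.
\end{Proposition}

Before it reaches $B$, a chain alternates between visits and flights. A
\emph{visit} starts in a trap and lasts until the chain leaves that trap. A
\emph{flight} starts at a point of $\cC$ outside the traps, and its last step is
the first one at which some proposal lies in a trap or in $B$. We call an event
\emph{negligible} if its probability is $O(L^{-2})$.

\begin{Proposition}\label{prop:flight}
Let $\sigma\in\cI$.
\begin{enumerate}[label=(\roman*)]
\item A visit in lane $k$ has mean duration at most $CK_k$, and lasts at least
$cK_k$ steps with probability at least $\frac12$. Outside a negligible event,
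it ends within distance $n$ of the trap.
\end{enumerate}
For a flight from $(x,y)$, let $s$ be its duration and $x'$ the first
coordinate of the chain at its end.
\begin{enumerate}[label=(\roman*),resume]
\item Outside a negligible event, the flight ends with the chain in a trap or
in $B$, and we have $s\le CL$ and $x'\le x+3n-c_1s$.
\item The probability that it ends in a trap with $s\le n^4$ is $O(1/n)$.
\item The probability that it ends in a trap of a lane other than $p$ is
$O(1/n)$. This event is negligible if the flight starts within distance $n$ of
$D_p$.
\item If $x\ge L/4+n^8$ then, outside a negligible event, the flight ends in a
trap and $x'\ge\min\{x,L/2\}-n^8$.
\end{enumerate}
\end{Proposition}

It follows that the single parameter $K_p$ can make sampler $p$ fast or slow,
whatever the other depths are.

\begin{Proposition}\label{prop:faces}
\begin{enumerate}[label=(\roman*)]
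\item If $K_p=K_p^-$, then $d_{p,1}(t_p-1)\to0$.
\item If $K_p=K_p^+$, then $\inf_{\sigma>0}d_{p,\sigma}(t_p)\to1$. Moreover
$P_{p,\sigma}^{t_p}(\bq,B)\to0$ for $\sigma\in\cI$ and all $\bq\in\cC$ with
$x>L/2$.
\end{enumerate}
\end{Proposition}

Theorem~\ref{thm:sharp} is obtained at a corner of the box \eqref{eq:box}.
Theorem~\ref{thm:main} is obtained at a point supplied by the
Poincar\'e--Miranda theorem.

\section{Outlook}

Our targets are built for the purpose. They are discontinuous and multimodal,
they depend on the prescribed times, and their dimension grows with $T$. They
show that any general theorem on the benefit of more proposals for burn-in must
either restrict the target or lose a factor close to the one in
\eqref{eq:upper}. They do not suggest that more proposals are usually harmful.
We do not know whether mixing times are monotone in $p$, up to a constant, for
log-concave targets.

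We optimize over a scalar step size that is held fixed along the run, and we
treat finitely many values of $p$ at a time. Random or adaptive step sizes are
not covered. It also remains to find the best exponent $c_*$ in
Theorem~\ref{thm:main}, and to decide whether the logarithmic factor in
Theorem~\ref{thm:sharp} can be removed.

\appendix

\section{Appendix: Some standard tools}\label{app:tools}

Write $w_j=w(\bq_j)$, with $w_0>0$. The following properties are immediate for
both selection rules, $p\ge1$ and $p=0$.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $\alpha_j\le w_j/\max_kw_k$ for all $j$, and
$\alpha_j\ge w_j/\sum_kw_k$ for $j\ge1$.
\item\label{S2} If the logarithm of each nonzero weight changes by at most $a$,
then each $\alpha_j$ changes by at most $2a$.
\item\label{S3} Let $f$ be a function with $f(\bq_0)\le a$. Giving weight zero
to all proposals with $f(\bq_j)>a$ does not increase $\sum_j\alpha_jf(\bq_j)$.
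\end{enumerate}

For a standard normal variable $Z$ with density $\varphi$, we use integration by
parts, $\Exp[Zf(Z)]=\Exp f'(Z)$ for Lipschitz $f$, and the bound
$\Prb(Z>a)\le\sqrt{\pi/2}\,\varphi(a)$ for $a\ge0$. We call a step of an (RW)
chain \emph{short} if $|\Delta_j|\le n$ for all $j$. Gaussian concentration
gives
\begin{equation}\label{eq:short}
 \Prb(\text{a given step is not short})\le e^{-cn^2}\qquad(\sigma\in\cI).
\end{equation}

Finally, we recall the Poincar\'e--Miranda theorem \cite{Ku}. Let
$F_0,\dots,F_m$ be continuous real functions on $\prod_{k=0}^m[K_k^-,K_k^+]$.
Suppose that, for each $k$, $F_k\le0$ on the face $K_k=K_k^-$ and $F_k\ge0$ on
the face $K_k=K_k^+$. Then the $F_k$ have a common zero.

\section{Appendix: Rigorous proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:L2}}

Let $[\![\,\cdot\,]\!]$ denote integration against
$\mu_0(d\bz)\prod_{i\ge0}Q(\bz,d\bq_i)$. This measure is symmetric in the
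$\bq_i$. By \eqref{eq:balance},
$\mu(d\bq_0)\overline Q(\bq_0,d\bz)=w_0\,\mu_0(d\bz)Q(\bz,d\bq_0)$. Hence, for
measurable $G\ge0$ and with $0/0=0$,
\begin{equation}\label{eq:joint}
 \iint G(\bq,\bq')\,\mu(d\bq)P_p(\bq,d\bq')
 =\frac1{p+1}\Bigl[\!\Bigl[
 \frac{\sum_{i,j=0}^pw_iw_jG(\bq_i,\bq_j)}{\sum_{k=0}^pw_k}\Bigr]\!\Bigr].
\end{equation}
This shows reversibility. Taking $G=\frac12(f(\bq)-f(\bq'))^2$ and writing
$f_i=f(\bq_i)$ gives
\[
 \cE_p(f)=\frac p2\Bigl[\!\Bigl[\frac{w_0w_1(f_0-f_1)^2}{\sum_{k=0}^pw_k}\Bigr]\!\Bigr]
 =\Bigl[\!\Bigl[\min_{a\in\RR}\frac1{p+1}\sum_{i=0}^pw_i(f_i-a)^2\Bigr]\!\Bigr].
\]
The first expression shows that $\cE_p(f)/p$ is nonincreasing. For the second,
note that an average of $p+2$ terms is the average of its $p+2$ leave-one-out
averages. The minimum of an average is at least the average of the minima, so
symmetry gives $\cE_{p+1}(f)\ge\cE_p(f)$. This proves (i).

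Taking $a=0$ gives $\cE_p(f)\le\mu(f^2)$. So $P_p$ is positive semidefinite, and
its norm on mean-zero functions in $L^2(\mu)$ is $1-\gap_p$. Suppose that
$t=\tau_p$ is finite. The self-adjoint operator $f\mapsto P_p^tf-\mu(f)$ has norm
at most $\frac12$ on $L^\infty$, hence on $L^1$ by duality, hence on $L^2$ by
interpolation. Thus $1-t\gap_p\le(1-\gap_p)^t\le\frac12$. By (i),
\[
 \gap_{p'}\ge\min\{1,p'/p\}/(2\tau_p).
\]
Now \eqref{eq:upper} follows from
$\|\nu P_{p'}^s-\mu\|\le\frac12\sqrt M\,e^{-s\gap_{p'}}$. The last assertion
holds because the density of $\mu_0(\cdot\,|\,\Omega)$ with respect to $\mu$ is
proportional to $e^{\Phi}$ and has mean one. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

Put $b=\sigma|g|$. For $p\ge1$ we have $\alpha_j=e^{-bZ_j}/\sum_ke^{-bZ_k}$,
where the $Z_j=\xi_j\cdot g/|g|$ are independent standard normals. By symmetry
$a_p=p/(p+1)$. Since $\Exp\xi_0=0$, integration by parts gives
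\[
 \Exp\Delta_J=\sigma\sum_j\Exp[\alpha_j\xi_j]
 =-\sigma^2g\sum_j\Exp[\alpha_j(1-\alpha_j)] .
\]
Thus
\[
 \kappa_p=1-\Exp\sum_j\alpha_j^2
 =\frac p{p+1}-\Exp\sum_j\Bigl(\alpha_j-\frac1{p+1}\Bigr)^2 .
\]
With $\bar Z$ the average of $Z_0,\dots,Z_p$, Taylor's formula gives
$\alpha_j-\frac1{p+1}=-\frac{b(Z_j-\bar Z)}{p+1}+O(b^2\max_kZ_k^2)$. Since
$\Exp\sum_j(Z_j-\bar Z)^2=p$, we obtain
$\kappa_p=\frac p{p+1}-\frac{pb^2}{(p+1)^2}+O(b^3)$.

For $p=0$ we have $\Delta_1\sim\cN(0,2\sigma^2I_N)$, and integration by parts
gives
\[
 \Exp\bigl[\Delta_1\min\{1,e^{-g\cdot\Delta_1}\}\bigr]
 =-2\sigma^2g\,\Exp\bigl[e^{-g\cdot\Delta_1};\,g\cdot\Delta_1>0\bigr].
\]
Hence $\kappa_0=\Exp e^{-\sqrt2\,b|Z|}=1-2b/\sqrt\pi+O(b^2)$ and
$a_0=(1+\kappa_0)/2$. The expansions of $\gamma_p$ follow. Positivity and
continuity are clear from the formulas. \qed

\subsection{Proof of Proposition~\ref{prop:tube}}

Consider one step from a point $(x,y)$ of the tube. Write
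$\Delta_j=(\Delta_j^x,\Delta_j^y)$ and
\[
 \mathbf e=y/r,\qquad b_j=\mathbf e\cdot\Delta_j^y,\qquad
 v_j=|\Delta_j^y|^2-b_j^2,\qquad r_j=|y+\Delta_j^y|=\sqrt{(r+b_j)^2+v_j}.
\]
Let $G$ be the event that the step is short. Since $r\ge\ell/2$, on $G$ we have
\begin{equation}\label{eq:radial}
 0\le r_j-r-b_j\le\frac{|\Delta_j|^2}{\ell}\le1,\qquad
 r_j-r=b_j+\frac{v_j}{2r}+O\Bigl(\frac{|\Delta_j|^3}{\ell^2}\Bigr).
\end{equation}

\emph{Part (i).} We show that $\Exp e^{\vartheta\Delta_J^x}\le e^{-c_1\vartheta}$
for some constants $\vartheta,c_1\in(0,1)$. Then
$e^{\vartheta(x^{(t)}+c_1t)}$ is a supermartingale, and the maximal inequality
gives (i) with exceptional probability at most $e^{-\vartheta n}$.

By \ref{S3} we may assume $L=\infty$. Given the $y$-components of the cloud, the
weights are fixed nonnegative multiples of $e^{-\beta\Delta_j^x}$. Integrating
by parts in the $x$-components, as in the previous proof, we find that
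$\Exp\Delta_J^x$ equals $-\beta\sigma^2\Exp\sum_j\alpha_j(1-\alpha_j)$ if
$p\ge1$, and $-2\beta\sigma^2\Exp[\alpha_1;\alpha_1<1]$ if $p=0$. In both cases
\[
 \Exp\Delta_J^x\le-2\beta\sigma^2\,\Exp[\alpha_0\alpha_1].
\]
Consider the event on which $G$ holds, $\Delta_j^x\in[2/\beta,3/\beta]$ for all
$j\ge1$, and $b_1\in[0,1]$ if $r\le\ell$, or $b_1\in[-2,-1]$ if $r>\ell$. It has
probability at least $c$. On it, $\bq_1$ lies in the tube by \eqref{eq:radial},
$w_1/w_0\ge e^{-4}$, and $w_j/w_0\le e^{-1}$ for all $j\ge1$. So
$\alpha_0\alpha_1\ge c$ there, and $\Exp\Delta_J^x\le-c$. As
$\max_j|\Delta_j^x|$ has Gaussian tails,
$\Exp e^{\vartheta\Delta_J^x}\le1-c\vartheta+C\vartheta^2$ for
$0<\vartheta\le1$. A small $\vartheta$ gives the claim.

\emph{The radial drift.} Let $J'$ be the index selected from the same cloud when
the potential is $\beta x+r/n$ on all of $\RR^N$. Let $J''$ be the index selected
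under the linear potential with gradient $g=(\beta,\mathbf e/n)$. By
\eqref{eq:radial} and \ref{S2}, on $G$ their selection probabilities differ by
at most $2\max_j|\Delta_j|^2/(n\ell)$, and $|r_j-r|\le|b_j|+1$. The moments of
$b_j$ are bounded, and $\Exp|\Delta_j|^k=O(n^{k/2})$ for fixed $k$. Together with
\eqref{eq:short} and \eqref{eq:radial}, this gives
\[
 \Exp[r_{J'}-r;G]=\Exp b_{J''}+\frac{\Exp v_{J''}}{2r}+O(n^{-2}).
\]
Proposition~\ref{prop:linear} gives
$\Exp b_{J''}=-\sigma^2\kappa_p(\sigma|g|)/n$. We have $v_0=0$ and
$\Exp|v_j-2\sigma^2n|=O(\sqrt n)$ for $j\ge1$, so that
$\Exp v_{J''}=2\sigma^2n\,a_p(\sigma|g|)+O(\sqrt n)$. Since $|g|\to\beta$ and
$\ell=n^2$,
\begin{equation}\label{eq:drift}
 \Exp[r_{J'}-r;G]=\frac{\sigma^2a_p(\beta\sigma)}n
 \Bigl(\frac\ell r-\gamma_p(\beta\sigma)+o(1)\Bigr).
\end{equation}
By \eqref{eq:eta}, whenever $|r-u_p\ell|\ge\varepsilon\ell$ this drift points
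towards $u_p\ell$ and has size at least $c/n$.

\emph{Parts (ii) and (iii).} Let $H(r)=\exp(\theta|r-u_p\ell|/n)$, with
$\theta\in(0,1)$ to be chosen. On the tube $1\le H\le e^{3n}$.

Suppose that $|r-u_p\ell|\ge\varepsilon\ell$. On $G$, all the $r_j$ lie on the
same side of $u_p\ell$ as $r$. The proposals outside the tube are then exactly
those at which $H$ exceeds its value at the wall on that side. Using \ref{S3},
then $e^s\le1+s+s^2e^{|s|}$ and \eqref{eq:drift}, we get
\[
 \Exp[H(r_J);G]\le\Exp[H(r_{J'});G]
 \le H(r)\Bigl(1-\frac{c\theta}{n^2}+\frac{C\theta^2}{n^2}\Bigr).
\]
Fix $\theta$ small enough that the last factor is at most $1-c/n^2$. If instead
$|r-u_p\ell|<\varepsilon\ell$, then $H(r_J)\le e^{\theta(\varepsilon n+1)}$ on
$G$. In both cases the complement of $G$ contributes at most $e^{3n-cn^2}$.
Therefore $\Exp H(r_J)\le(1-c/n^2)H(r)+Ce^{\theta\varepsilon n}$ throughout the
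tube. Iterating,
\[
 \Exp H(r^{(t)})\le(1-c/n^2)^tH(r^{(0)})+Cn^2e^{\theta\varepsilon n}.
\]
The first term is at most $1$ in case (ii), and at most
$e^{3\theta\varepsilon n}$ in case (iii). Markov's inequality at the levels
$e^{3\theta\varepsilon n/2}$ and $e^{4\theta\varepsilon n}$, respectively,
completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:basin}}

By \ref{S1} and \eqref{eq:Phi}, a chain in $S_k$ moves to $\cC$ or to a level of
larger index with probability at most $me^{-n^2}$, for every $\sigma$. By
\eqref{eq:sizes}, with probability $1-o(1)$ no such move occurs within $RT$
steps.

\emph{Part (i).} Let $\sigma=1$ and $\bq\in S_k$ with $k\ge2$. Consider the ball
of radius $h/4$ centered at $(k-\frac32)h\,\bq/|\bq|$. Its points have norm less
than $(k-1)h$ and lie within $2h$ of $\bq$. Since $(k-1)h<|\bq|\le5\ell$, they
also satisfy $r\le3\ell(1-\frac h{10\ell})+\frac h4\le3\ell$. So the ball lies in
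$S_0\cup\dots\cup S_{k-1}$. The first proposal falls in it with probability at
least
\[
 (\delta/2)^N(4\pi)^{-N/2}e^{-\delta^2N}\ge e^{-AN/2},
\]
and then, by \ref{S1}, the index of the level decreases with probability at
least $\frac12$. As $k_*e^{AN/2}=o(T)$, the chain reaches $S_0\cup S_1$ by time
$T/4$ with probability $1-o(1)$.

A point of $S_0\cup S_1$ is within $\sqrt{2N}+2h$ of every point of $S_0$. The
proposal density decreases with distance, so by \eqref{eq:density} and
\eqref{eq:zeta} it is at least $f_*$ on $S_0$. The weight is maximal on $S_0$,
so \ref{S1} gives
\[
 P_{p,1}(\bq,\cdot)\ge\frac n{(m+1)T}\,\mathrm{Unif}(S_0),
 \qquad\bq\in S_0\cup S_1 .
\]
By \eqref{eq:mass}, a stationary copy of the chain stays in $S_0$ up to time $T$
with probability $1-o(1)$. While both chains are in $S_0\cup S_1$, we can couple
them to meet with probability at least $n/((m+1)T)$ at each step. They therefore
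meet by time $\lfloor T/2\rfloor$ with probability $1-o(1)$.

\emph{Part (ii).} Let $\sigma\notin\cI$ and start in $S_1$. Distances between
$S_1$ and $S_0$ differ from $\sqrt{2N}$ by at most $2h$. By \eqref{eq:density}
and \eqref{eq:zeta}, a step from $S_1$ enters $S_0$ with probability at most
$m\vol(S_0)f_*e^{-\zeta N}=mne^{-\zeta N}/T$. Over $RT$ steps this sums to
$mnRe^{-\zeta N}=o(1)$, since $c_0\le\zeta/2$. So the chain stays in $S_1$ with
probability $1-o(1)$, and \eqref{eq:mass} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:flight}}

\emph{Part (i).} Consider a step from a trap of lane $k$. If it is short, every
proposal outside that trap satisfies
\[
 e^{-\beta|\Delta_j^x|-1}/K_k\le w_j/w_0\le e^{\beta|\Delta_j^x|+1}/K_k .
\]
By \ref{S1}, \eqref{eq:short} and $K_k\le e^{Cn}$, the chain leaves the trap with
probability at most $C/K_k$. Conversely, with probability at least $c$ the step
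is short and $\Delta_j^x\in[1,2]$ for all $j\ge1$. All proposals are then outside
the trap, and $\alpha_1\ge c/K_k$. So the exit probability lies in
$[c/K_k,C/K_k]$ at every step, which gives both claims about the duration. The
expected number of steps of the visit that are not short is at most
$CK_ke^{-cn^2}$, which gives the last claim.

\emph{Part (ii).} Drive the tube chain by the same random variables as the
flight. Since $x>2\ell$ on $\cC$, the two agree before the last step of the
flight as long as all steps are short. By Proposition~\ref{prop:tube}(i),
\eqref{eq:sizes} and \eqref{eq:short}, outside a negligible event the first
$2L/c_1$ steps are short and $x^{(t)}\le x+n-c_1t$ for all $t$. We work on this
event from now on. The tube chain reaches $\{x<0\}$ within $2L/c_1$ steps, so
$s\le2L/c_1$. Also $x'\le x^{(s-1)}+n\le x+3n-c_1s$.

On a short step of the flight, a proposal in a trap or in $B$ has weight at
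least $e^n$ times that of each point of the cloud that lies in neither, because
$K_k\ge e^{3n}$. By \ref{S1}, it is negligible that the flight ends with the
chain outside the traps and $B$.

\emph{Part (iii).} The sheets have length $n^{-5}$ and spacing $3n$. Hence at
each step the probability that some proposal has its first coordinate in a sheet
is at most $Cn^{-5}$. Now sum over $n^4$ steps.

\emph{A reduction for (iv) and (v).} If $x>L-3n$, wait until the first
coordinate is at most $L-3n$. It is then at least $L-4n$, and the flight has not
ended. By the strong Markov property we may thus assume $x\le L-3n$. No proposal
then crosses the wall $x=L$, so we may use the tube chain without that wall. By
Proposition~\ref{prop:tube}(ii), \eqref{eq:sizes} and a union bound, outside a
negligible event
\begin{equation}\label{eq:core}
 |r^{(t)}-u_p\ell|\le\tfrac32\varepsilon\ell\qquad
 \text{for all }n^4\le t\le2L/c_1 .
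\end{equation}

\emph{Part (iv).} The traps of the other lanes satisfy
$|r-u_p\ell|\ge8\varepsilon\ell$. By \eqref{eq:core} they can be reached only in
the first $n^4$ steps, and (iii) applies. A point within distance $n$ of $D_p$
has $|r-u_p\ell|\le3\varepsilon\ell$. For such a starting point,
Proposition~\ref{prop:tube}(iii) excludes the first $n^4$ steps as well, outside
a negligible event.

\emph{Part (v).} Put $\bar x=\min\{x,L/2\}$, so that $\bar x\ge L/4+n^8$.
Consider the sheets $[a-n^{-5},a]$ with
\[
 \bar x-n^8+n\le a\le\bar x-2n^5 .
\]
There are at least $n^7/4$ of them. The \emph{test} of such a sheet is the first
step of the tube chain at which some proposal has first coordinate at most $a$.
The test \emph{succeeds} if some proposal at that step has its first coordinate
in the sheet.

We first bound the probability of success for the tube chain, without any
conditioning. Suppose that the chain is at first coordinate $\tilde x>a$, and
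let $\varphi_\sigma$ be the $\cN(0,2\sigma^2)$ density. The first proposal falls
in the sheet with probability at least
$n^{-5}\varphi_\sigma(\tilde x-a+n^{-5})$. Some proposal falls below the sheet
with probability at most $C\varphi_\sigma(\tilde x-a+n^{-5})$. So, given the past
and given that the test takes place at this step, it succeeds with probability
at least $cn^{-5}$. While the steps are short, the sheets are tested in
decreasing order and at distinct steps. By the strong Markov property, the
probability that all tests take place on short steps and fail is at most
$(1-cn^{-5})^{n^7/4}\le e^{-cn^2}$.

On the event fixed in part (ii), all the tests occur after time $n^4$ and by time
$2L/c_1$. By \eqref{eq:core}, a successful test therefore places a proposal in
$D_p$, and the flight ends no later than that step. Up to and including that
step, every proposal has first coordinate at least $\bar x-n^8\ge L/4$, and so
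lies outside $B$. Together with (ii), this proves (v). \qed

\subsection{Proof of Proposition~\ref{prop:faces}}

In both parts we apply Proposition~\ref{prop:flight}, with the strong Markov
property, to $O(L)$ flights and visits. The union of the negligible events
involved has probability $o(1)$, and we discard it. By part (iv) of that
proposition, we may also discard the event that the first flight ends in a lane
other than $p$. By induction, each later flight under consideration starts
within distance $n$ of $D_p$, and each flight ends in $D_p\cup B$.

\emph{Part (i).} By Proposition~\ref{prop:basin}(i), it suffices to show that
the chain with $\sigma=1$ hits $B$ by time $t_p/4$ with probability $1-o(1)$,
from any point of $\cC$. If it starts in a trap, the initial visit has mean
duration at most
\[
 C\max_kK_k^+\le Cn^9RT/L\le CT/n .
\]

We claim that, with probability $1-o(1)$, one of the first $L$ flights ends in
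$B$. By Proposition~\ref{prop:flight}(iii) and Markov's inequality, with
probability $1-O(1/n)$ at most $L/2$ of them end in a trap within $n^4$ steps.
If all $L$ of them ended in traps, their total duration would then be at least
$Ln^4/2$. A flight of duration $s$ and the visit after it change the first
coordinate by at most $5n-c_1s$. The total change would thus be at most
$5nL-c_1Ln^4/2<-L$, which is impossible within $\cC$. This proves the claim.

These flights take at most $CL^2=o(T)$ steps altogether. The first $L$ visits in
lane $p$ have total mean duration at most $CLK_p^-=Ct_p/n$. Since $T\le t_p$,
Markov's inequality completes the proof.

\emph{Part (ii).} Step sizes outside $\cI$ are covered by
Proposition~\ref{prop:basin}(ii). Let $\sigma\in\cI$, start at a point of $\cC$
with $x>L/2$, and put $M=\lfloor L/(10n^8)\rfloor$, so that $M\to\infty$. By
Proposition~\ref{prop:flight}(i), (v) and induction on $j\le M$, the first $j$
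flights end in $D_p$, and after the $j$th visit the first coordinate is at least
\[
 L/2-j(n^8+2n)\ge L/4+n^8 .
\]
Given the past, each visit in lane $p$ lasts at least $cK_p^+$ steps with
probability at least $\frac12$. By comparison with a binomial variable, with
probability $1-o(1)$ at least $M/4$ of the first $M$ visits do so. The chain
then stays outside $B$ for at least $cMK_p^+\ge cnt_p>t_p$ steps. As
$\mu(B)\to1$, both assertions follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\emph{Transfer to \textup{(pCN)}.} Fix $T,R$ and the $t_k$, and keep the
potential \eqref{eq:Phi}. Take the prior $\cN(0,\Lambda^2I_N)$ and the kernels
$Q(\bq,\cdot)=\overline Q(\bq,\cdot)=\cN(\rho\bq,\sigma^2I_N)$, where
$\sigma=\Lambda\sqrt{1-\rho^2}\in(0,\Lambda]$. Dividing the coordinates by
$\Lambda$ turns this into the family (pCN), and changes neither the mixing times
nor $\osc\Phi$.

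Let $\Lambda\to\infty$. Since $\Omega$ is bounded, the target and
$\mu_0(\cdot\,|\,\Omega)$ converge in total variation to their (RW) versions,
uniformly in $K$. The cloud can be written as
\[
 \Delta_j/\sigma=-\sigma\bq_0/\Lambda^2+\xi_j-\rho\,\xi_0,\qquad j\ge1 .
\]
For $\sigma\le\sqrt\Lambda$ we have $1-\rho^2\le1/\Lambda$. So the joint Gaussian
law of these vectors converges in total variation to the nondegenerate law of
$(\xi_j-\xi_0)_{j\ge1}$, uniformly in such $\sigma$ and in $\bq_0\in\Omega$. For
$\sigma>\sqrt\Lambda$, each of the two chains moves with probability at most
$m\vol(\Omega)(2\pi\Lambda)^{-N/2}$. Hence the one-step laws of the two families
differ by an amount tending to zero, uniformly in $\sigma\le\Lambda$, $\bq_0$,
$p$ and $K$. The same then holds for all $t$-step laws with $t\le RT$.

We fix $\Lambda\ge2$ so large that all these differences are at most $1/n$. Then
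Propositions~\ref{prop:basin} and~\ref{prop:faces} hold for both families, and
the remaining argument applies to either one.

\emph{Choice of the depths.} Let $d_p^*(t)=\inf_\sigma d_{p,\sigma}(t)$, which is
nonincreasing in $t$. Suppose that each $\log K_k$ changes by at most $a\le1$.
Then $\mu$ changes by $O(a)$ in total variation. By \ref{S2}, so does every
one-step law, uniformly in $\sigma$ and in the starting point. Hence the
functions
\[
 F_p(K)=d_p^*(t_p-1)+d_p^*(t_p)-\tfrac12,\qquad0\le p\le m,
\]
are continuous on the box \eqref{eq:box}. For large $T$,
Proposition~\ref{prop:faces} gives $F_p<0$ on the face $K_p=K_p^-$ and $F_p>0$
on the face $K_p=K_p^+$. By the Poincar\'e--Miranda theorem, all the $F_p$ vanish
at some $K$. For this $K$,
\[
 d_p^*(t_p)\le\tfrac14\le d_p^*(t_p-1)\le\tfrac12 .
\]

It remains to make the first two inequalities strict. By
Proposition~\ref{prop:basin}(ii), the infimum defining $d_p^*(t_p-1)$ may be
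taken over $\sigma\in\cI$. The set $\Omega$ is bounded and $\Phi$ is bounded on
it. So by \ref{S1} there is $\epsilon_0>0$ with
$P_{p,\sigma}(\bq,\cdot)\ge\epsilon_0\mu$ for all $\bq\in\Omega$ and
$\sigma\in\cI$. This gives $d_p^*(t_p)\le(1-\epsilon_0)d_p^*(t_p-1)$. Since the
two values sum to $\frac12$,
\[
 d_p^*(t_p)<\tfrac14<d_p^*(t_p-1).
\]
Thus some tuning mixes in $t_p$ steps and no tuning mixes in $t_p-1$ steps, that
is, $\tau_p^*=t_p$. Finally $N=n+1\le\log T$, and the bound on $\osc\Phi$ was
noted after \eqref{eq:Phi}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $m=\max\{p,p'\}$ and $T=\lceil R^{1/c_*}\rceil$. Put
$t_{p'}=\lfloor RT\rfloor$ and $K_{p'}=K_{p'}^+$. For $k\ne p'$ put $t_k=T$ and
$K_k=K_k^-$. Let $\sigma=1$. Then
$\osc\Phi\le R(\log T)^{10}\le CR(\log R)^{10}$, and $\tau_p\le T$ by
Proposition~\ref{prop:faces}(i).

Let $\nu=\mu_0(\cdot\,|\,\Omega)$. Since
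$\Omega\subset[-5\ell,L]\times\{r\le3\ell\}$, in the family (RW) we have
\[
 \nu(x>L/2)\ge(1-6^{-n})\frac{L/2}{L+5\ell}=\tfrac12-o(1).
\]
By the choice of $\Lambda$, the bound $\frac12-o(1)$ holds for (pCN) as well.
Proposition~\ref{prop:faces}(ii) now gives
$\nu P_{p',1}^{t_{p'}}(B)\le\frac12+o(1)$, while $\mu(B)\to1$. Therefore
$\tau_{p'}(\nu)\ge\lfloor RT\rfloor+1\ge R\,\tau_p$ for large $R$. \qed

\end{document}
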